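# Limits of surrogate losses for structured output learning with labels missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

Antoniuk, Franc and Hlaváč proved that skipping the missing labels in an additive loss is consistent when missingness is independent of the labels given the input. We study what a surrogate loss that does not depend on the annotator can achieve when missingness may depend on the recorded labels. Consider $n$ parts with $K$ labels each and sequential annotators who record each part with probability at least $\rho$ and satisfy an identifiability condition. For $2n(K-1)\le d\le K^n$, the least worst-case Hamming regret of a convex surrogate of dimension $d$ is $\frac{1-\rho}{1+\rho}(n-\log_K d+O(\log n))$. Skipping the missing labels is asymptotically minimax among convex surrogates of subexponential dimension. For binary labels, every loss without a universally optimal decision has convex calibration dimension exactly $2^n-1$ over missing-at-random annotators who omit at most one label and do so rarely. Non-convex surrogates definable in an o-minimal structure save at most one dimension. Ramp losses need doubly exponentially many scores to reach Hamming regret $o(n)$ over the sequential annotators.

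**Keywords:** missing at random, convex calibration dimension, structured output learning

## 1. Introduction

This paper concerns structured predictors trained on examples in which only some parts are labelled. Antoniuk et al. (2015) analyzed the partial loss, which omits the terms of an additive loss whose labels are missing. They proved it consistent, along with a ramp surrogate and additive surrogates, when the set of annotated parts is independent of the labels given the input. Independence fails once an annotator lets the labels already obtained influence which ones to obtain next. The labels are then only *missing at random* (Rubin, 1976). The likelihood of the full joint distribution is still a valid loss, but it has $K^n-1$ outputs. We ask whether a smaller loss can extend the consistency theorem to this case, exactly or approximately.

Section 2 gives the setting and Section 3 the model of annotators, who record each part with probability at least $\rho$. Our main result, in Section 4, determines the trade-off between the dimension of a convex surrogate and its Hamming regret over sequential annotators, up to $O(\log n)$ parts. The partial loss loses at most $\gamma=(1-\rho)/(1+\rho)$ per part. To leading order, multiplying the dimension by $K$ removes this regret from one part, and no convex surrogate does better. Section 5 treats exact calibration. For binary labels and any non-degenerate loss, annotators who occasionally omit a single label already force the full dimension $2^n-1$. That section also gives lower bounds for non-convex surrogates, including ramp losses. Section 6 concludes.

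Losses that tolerate an unknown weak-labelling process were studied by Cid-Sueiro (2012) and Cid-Sueiro et al. (2014), and for structured outputs by Cabannes et al. (2020). We know of no earlier lower bound on their dimension for labels missing at random. Our starting tool comes from Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), who bound the dimension of exactly calibrated convex surrogates. With complete binary labels, Zhang (2026) placed this dimension for the Jaccard loss between $2^{n-1}$ and $2^n-1$, and showed that polynomial dimension suffices for any fixed positive regret. Our results differ in two ways. The exponential cost persists at constant regret per part, with a sharp leading constant. Also, our bound for exact calibration comes from the curvature of the decision boundary, which is flat under full supervision, and it therefore extends to non-convex losses. Jia (2026) proved dimension bounds for non-convex definable losses for a different target, the central moments.

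We borrow three ideas from the statistics of missing data. Robins and Ritov (1997) coupled the outcome and the observation probability across many strata to rule out uniformly consistent estimation. Gill et al. (1997) showed that missingness at random does not restrict the law of the observations. The bilinear remainder in (4) below is the one behind double robustness (van der Laan and Robins, 2003).

## 2. Setting

Calibration is a condition on each input separately, so we fix the input and omit it from the notation.

### 2.1. Complete and partial losses

There are $n\ge2$ parts with labels in $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. The labelling $y\in\mathcal Y^n$ has distribution $p$. A loss assigns a vector $\ell_t=(\ell(y,t))_y$ to each decision $t$ in a finite set $\mathcal T$. The *regret* of $t$ is $p\cdot\ell_t-\min_{t'}p\cdot\ell_{t'}$. The loss is *non-degenerate* if no decision is optimal for all labellings. The Hamming loss has $\mathcal T=\mathcal Y^n$ and $\ell(y,t)=\sum_v[\![y_v\ne t_v]\!]$.

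An annotation is a vector $a\in\mathcal A=(\mathcal Y\cup\{*\})^n$, where $*$ marks a missing label. Its *mask* $z$ has entries $z_v=[\![a_v\neq *]\!]$. We identify $a$ with the set of labellings that agree with it, and write $p(a)=\sum_{y\in a}p(y)$. The partial Hamming loss of Antoniuk et al. is
$$\ell^{\rm part}(a,t)=\sum_v z_v[\![a_v\ne t_v]\!].$$

### 2.2. Surrogate losses

**Definition 1** *A surrogate consists of a nonempty set $U$, a loss $\psi:U\to\mathbb R_+^{\mathcal A}$ and a map $\operatorname{pred}:U\to\mathcal T$. It has dimension $d$ if $U\subseteq\mathbb R^d$. It is convex if $U$ and all coordinates $\psi_a$ are convex. It is tame if $U$ and $\psi$ are definable in an o-minimal expansion of the real field.*

Tame losses include all finite formulas built from arithmetic, comparisons, maxima, $\exp$ and $\log$ (Wilkie, 1996). Some such condition is needed for dimension to be meaningful, since one real number can encode a whole distribution. We assume nothing about $\operatorname{pred}$.

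For a distribution $q$ on $\mathcal A$, let $D(q)$ be the set of decisions $t$ for which there is a sequence $(u_k)$ with
$$\operatorname{pred}(u_k)=t,\qquad q\cdot\psi(u_k)\to\inf_{u\in U}q\cdot\psi(u).$$
These are the decisions that a consistent minimizer of the surrogate risk can keep returning.

## 3. Statistical Model of Adaptive Annotations

An *annotator* is a function $g:\mathcal A\to[0,1]$ with $\sum_{a\ni y}g(a)=1$ for every $y$. Given $y$, it returns each $a\ni y$ with probability $g(a)$. This is the missing-at-random model. The annotations have distribution
$$q(a)=g(a)\,p(a).\tag{1}$$
An annotator is *sequential* if it visits the parts in the order $1,\dots,n$ and records $y_v$ with a probability that depends only on $a_1,\dots,a_{v-1}$. Then $g(a)$ is the product of the probabilities of its $n$ choices. Throughout, $\rho\in(0,1)$ is fixed and $\gamma=(1-\rho)/(1+\rho)$.

**Definition 2** *An annotator has property B if, for every part $v$:*

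1. *$\mathbb P(z_v=1\mid y)\ge\rho$ for all $y$;*
2. *some mask $z$ with $z_v=1$ has $\mathbb P(z\mid y)>0$ for all $y$.*

The first condition limits the selection bias. The second makes the marginals of $p$ identifiable. Under property A of Antoniuk et al., $g(a)$ depends only on the mask, and such annotators are sequential and have property B. We do not keep their further requirement $p(y)\ge\rho$, which would force $\rho\le K^{-n}$.

The *worst-case regret* of a surrogate over a class of annotators is the supremum of the regret of $t$ over all $p$, all $g$ in the class and all $t\in D(q)$. The surrogate is *calibrated* over the class if this supremum is zero. Since $\mathcal T$ is finite, this is the usual classification calibration. A lower bound on worst-case regret gives an excess risk that can survive unlimited data, already on a one-point input space.

**Example application.** Let the input be a patient's record at admission and the labels the results of $n$ laboratory tests. A physician runs a few tests on everyone and orders the others with probabilities that depend on the first results. If these probabilities are at least $\rho$, the physician is a sequential annotator with property B. The lower bound of the next section uses only annotators of this form.

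## 4. Optimality of the partial loss

In this section $\ell$ is the Hamming loss. Let $R(d)$ be the infimum, over convex surrogates of dimension at most $d$, of the worst-case regret over sequential annotators with property B.

**Theorem 3**

1. *Every surrogate calibrated with respect to $\ell^{\rm part}$, meaning that $D(q)$ always consists of minimizers of the partial risk, has worst-case regret at most $\gamma n$ over annotators with property B.*
2. *For every $d\ge1$, $\ R(d)\ge\gamma\,(n-\log_Kd-\log_Kn-3)$.*
3. *For $2n(K-1)\le d\le K^n$, $\ R(d)\le\gamma\,(n-\log_Kd+2)$.*

Thus $R(\lfloor K^{\alpha n}\rfloor)/n\to(1-\alpha)\gamma$ for $0<\alpha\le1$. No convex surrogate of dimension $K^{o(n)}$ improves on the guarantee of the partial loss by more than $o(n)$.

The lower bound starts from the following lemma. It is a version of the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), and it does not require minimizers to exist. Its proof is in the appendix.

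**Lemma 4** *Consider a convex surrogate of dimension $d$ and a distribution $q$ with support $S\subseteq\mathcal A$. There are a decision $t$ and a linear subspace $L\subseteq\mathbb R^S$ of codimension at most $d$, with $q\in L$, such that $t\in D(q')$ for every distribution $q'\in L$ with support $S$.*

We apply it to a distribution of annotations that favours neither of two labels. We then move inside $L$ until the decision $t$ is wrong on almost every part.

PROOF OF THEOREM 3, PART 2: Put $m=\lceil\log_K(2dn)\rceil$ and $N=K^m$. It suffices to prove the bound $\gamma(n-m-1)$, and we may assume $m<n$. We call $w\in\mathcal Y^m$ a stratum.

Under $q$, let the first $m$ labels be recorded and uniform. Independently, let each later $a_v$ equal $1,2,*$ with probabilities $\frac{\rho}{1+\rho},\frac{\rho}{1+\rho},\frac{1-\rho}{1+\rho}$. Take $t$ and $L$ from Lemma 4. For $v>m$ write $\{1,2\}=\{i_v,j_v\}$ with $j_v\ne t_v$.

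*A family of models.* Let $\theta=(\theta_{wv})$ have entries in $(0,1)$, indexed by strata $w$ and parts $v>m$. Put
$$\pi(x)=1-(1-\rho)x,\qquad b(x)=\rho x/\pi(x).$$
The first $m$ labels form a uniform stratum $w$ and are always recorded. Given $w$, the later labels are independent, with $y_v=j_v$ with probability $b(\theta_{wv})$ and $y_v=i_v$ otherwise. Each is recorded independently with probability $\pi(\theta_{wv})\ge\rho$. This annotator is sequential and has property B.

Let $q^\theta$ be the resulting distribution of annotations. Given $w$, the $a_v$ with $v>m$ are independent and equal $j_v,i_v,*$ with probabilities
$$\rho\theta_{wv},\qquad1-\theta_{wv},\qquad(1-\rho)\theta_{wv}.\tag{2}$$
Every $q^\theta$ has the same support as $q$, and $q^\theta=q$ when all entries equal $\theta_0=1/(1+\rho)$.

*Rounding.* This step is in the style of Beck and Fiala (1981). Fix $0<\eta<1-\theta_0$. The set of $\theta$ with entries in $[\eta,1-\eta]$ and $q^\theta\in L$ is compact and nonempty. Among the maximizers of $\sum_{w,v}\theta_{wv}$ on this set, choose one with the most entries in $\{\eta,1-\eta\}$. Call its other entries free.

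At most $d$ strata contain a free entry. Otherwise, pick one free entry in each of $d+1$ strata. These entries affect disjoint sets of coordinates of $q^\theta$, so by (2) the vector $q^\theta$ is jointly affine in them. Since $L$ has codimension at most $d$, they can move along a line while $q^\theta$ stays in $L$. By maximality their sum is constant on this line. Moving until an entry reaches $\eta$ or $1-\eta$ contradicts the choice of $\theta$.

*The regret.* We have
$$x-b(x)=\frac{1-\rho}{1/x+\rho/(1-x)}.$$
This is at most $\gamma$ on $(0,1)$, and at most $\eta/\rho$ for $x\in\{\eta,1-\eta\}$. The average entry of $\theta$ is at least $\theta_0$. Hence
$$\sum_{v>m}\mathbb P(y_v=j_v)=\frac1N\sum_{w,v}b(\theta_{wv})\ge(n-m)\Big(\theta_0-\frac{\gamma d}{N}-\frac\eta\rho\Big).$$
Since $t_v\ne j_v$, the regret of $t$ on part $v>m$ is at least $2\mathbb P(y_v=j_v)-1$. Also $2\theta_0-1=\gamma$ and $2d/N\le1/n$. So the decision $t\in D(q^\theta)$ has regret at least $(n-m)(\gamma-\gamma/n-2\eta/\rho)$. Letting $\eta\to0$ gives the bound. ■

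PROOF OF PART 1: A minimizer $t$ of the partial risk maximizes $\mathbb P(a_v=t_v)$ for each $v$. For any $j\ne t_v$,
$$\mathbb P(y_v=t_v)\ge\mathbb P(a_v=t_v)\ge\mathbb P(a_v=j)\ge\rho\,\mathbb P(y_v=j).$$
It follows that $\mathbb P(y_v=j)\le1/(1+\rho)$, and that
$$\mathbb P(y_v=j)-\mathbb P(y_v=t_v)\le(1-\rho)\,\mathbb P(y_v=j)\le\gamma.$$
Summing over the parts gives the claim. ■

PROOF OF PART 3: We use the likelihood on the first $m$ parts and an additive surrogate on the rest. Let $u=(\nu,\beta_{m+1},\dots,\beta_n)$, where $\nu$ is a positive distribution on $\mathcal Y^m$ and each $\beta_v$ is a distribution on $\mathcal Y$. With $\mathbf e_k$ the $k$-th unit vector, define
$$\psi_a(u)=-\log\nu(a_1,\dots,a_m)+\sum_{v>m:\ a_v\ne*}\|\beta_v-\mathbf e_{a_v}\|^2.\tag{3}$$
On part $v$, predict a most probable label under the marginal of $\nu$ if $v\le m$, and under $\beta_v$ otherwise. This surrogate is convex, of dimension $K^m-1+(n-m)(K-1)$. Its terms involve separate variables, so a minimizing sequence minimizes the expectation of each term.

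The first $m$ steps of a sequential annotator form an annotator $g_m$ on $m$ parts. Let $p_m$ be the law of the first $m$ labels. Up to a constant, the expectation of the first term is the Kullback–Leibler divergence $\mathrm{KL}(g_mp_m\,\|\,g_m\nu)$ between two distributions of the form (1). Its infimum is zero. By Pinsker's inequality, a minimizing sequence has $\nu(a)\to p_m(a)$ whenever $g_m(a)>0$. By condition 2 of property B, each one-part marginal of $\nu$ then converges to that of $p$. So the first $m$ parts contribute no regret.

For $v>m$, the vector $\beta_v$ converges to $\mathbb P(a_v=\cdot\mid z_v=1)$. By the proof of part 1, such a part contributes at most $\gamma$. Take $m=\lfloor\log_K(d/2)\rfloor$. The dimension is at most $d$, and the regret is at most $\gamma(n-m)\le\gamma(n-\log_Kd+2)$. ■

## 5. Calibrated and non-convex surrogates

Under independent missingness, (3) with $m=0$ is calibrated for the Hamming loss in dimension $n(K-1)$. The next theorem holds for every $\rho<1$, so arbitrarily rare omissions are enough to make the dimension exponential.

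**Theorem 5** *Consider either of the following cases.*

- *(i) The loss is any non-degenerate loss. The class consists of the annotators that never omit more than one label and, for every $y$, omit none with probability at least $\rho$. Put $r=K^n-(K-1)^n$.*
- *(ii) The loss is the Hamming loss. The class consists of the sequential annotators with property B. Put $r=(K^n-1)/(K-1)$.*

*A surrogate calibrated over the class has dimension at least $r$ if it is convex, and at least $r-1$ if it is tame. A convex calibrated surrogate of dimension $K^n-1$ exists. In particular, for $K=2$ the least convex dimension is exactly $2^n-1$ in both cases.*

Case (i) includes the task of predicting just one of the $n$ labels. For each fixed $K$, its two bounds agree up to a factor $1-o(1)$.

The upper bound is the classical likelihood, that is, (3) with $m=n$. Case (ii) was covered in the last proof. In case (i), all complete annotations have $g(y)>0$, so $\nu\to p$ along minimizing sequences. It then suffices to predict a decision that is optimal for $\nu$.

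For the lower bounds we need some notation. Let $p$ be a positive distribution, and let $f\ne0$ satisfy $p\cdot f=0$. Call $(p,f)$ a *tie* if, in some neighbourhood of $p$, no decision is optimal both at a point with $p'\cdot f>0$ and at a point with $p'\cdot f<0$. For functions $h$ on $\mathcal Y^n$ define
$$(P_ah)(y)=[\![y\in a]\!]\big(h(y)-\mathbb E_p[h\mid a]\big),\qquad I_g=\mathrm{Id}-\sum_ag(a)P_a.$$
Then $(I_gh)(y)=\sum_{a\ni y}g(a)\,\mathbb E_p[h\mid a]$, and so $\mathbb E_p[h\,I_gh]=\sum_aq(a)\,\mathbb E_p[h\mid a]^2$. Hence $I_g$ is invertible when $g$ is positive on all complete annotations.

**Lemma 6** *Let $(p,f)$ be a tie, and let $g$ be an annotator whose support $S$ contains all complete annotations. Put $h=I_g^{-1}f$ and $r=\dim\operatorname{span}\{P_ah:a\in S\}$. Suppose a surrogate of dimension $d$ is calibrated over the annotators with support $S$ in some neighbourhood of $g$. Then $d\ge r$ if the surrogate is convex, and $d\ge r-1$ if it is tame.*

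The proof is in the appendix. It shows that $p\cdot f$, viewed as a function of $q$, has a Hessian with $r$ positive and $r$ negative eigenvalues.

### 5.1. Two families of annotators

We prove Theorem 5 by computing the rank in Lemma 6 for two families.

**At most one missing label.** Call an annotation with exactly one $*$ a *line*. Two distinct lines share at most one labelling.

*Choice of the tie.* The Bayes risk $\min_tp\cdot\ell_t$ is piecewise linear, and it is not linear because the loss is non-degenerate. Take two adjacent domains of linearity, with loss vectors $\ell_t\ne\ell_{t'}$, and put $f=\ell_t-\ell_{t'}$. Near a generic point of their common facet the Bayes risk equals $\min(p\cdot\ell_t,p\cdot\ell_{t'})$. A decision optimal on both sides would make it linear along a segment crossing the facet, which is impossible. So $(p,f)$ is a tie for all $p$ in a nonempty relatively open subset $O$ of the positive distributions orthogonal to $f$. In particular, $f$ takes both signs.

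There is a line $e_0$ on which $f$ is non-constant and outside which $f$ is not identically zero. To find it, take any line on which $f$ is non-constant. If $f$ vanishes outside this line, replace it by another line through one of its points where $f\neq0$.

For $y\in e_0$, the linear form
$$p\mapsto\sum_{y'\in e_0}p(y')\big(f(y)-f(y')\big)=p(e_0)\,(P_{e_0}f)(y)$$
has a nonzero coefficient vector supported on $e_0$. This vector is not a multiple of $f$, so the form vanishes on no nonempty open subset of $O$. We can therefore fix $p\in O$ such that $P_{e_0}f$ is nowhere zero on $e_0$.

*Choice of the annotator.* Give each line $e$ a small weight $g(e)=c_e$, and put the remaining probability on complete annotations. Then
$$h=\sum_{k\ge0}\Big(\sum_ec_eP_e\Big)^kf.$$
Fix a line $e$, and let $e_0,e_1,\dots,e_k=e$ be a shortest chain of lines in which consecutive ones meet. Non-consecutive lines of the chain are disjoint, and $P_{e'}P_{e''}=0$ for disjoint lines. So the coefficient of $c_{e_0}\cdots c_{e_{k-1}}$ in $P_eh$ is exactly $P_{e_k}\cdots P_{e_0}f$.

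Suppose $\xi$ is supported on $e_{i-1}$ and is nowhere zero there. Its restriction to $e_i$ is a nonzero multiple of the indicator of one point, so $P_{e_i}\xi$ is nowhere zero on $e_i$. By induction, the coefficient above is nowhere zero on $e$.

Thus each $(P_eh)(y)$ with $y\in e$ is an analytic function of $c$ that is not identically zero. Choose small $c_e\in(0,(1-\rho)/n)$ at which none of these finitely many functions vanishes. All nearby annotators with the same support belong to the class in case (i).

*The rank.* For each labelling $y$ with a coordinate equal to $K$, let $e(y)$ be a line obtained by erasing one such coordinate. The vector $P_{e(y)}h$ is nonzero at $y$. Every other point of its support has fewer coordinates equal to $K$. These $K^n-(K-1)^n$ vectors form a triangular system and are linearly independent. Lemma 6 now gives case (i). ■

**Annotators who stop early.** Let $S$ consist of the prefixes $w\in\mathcal Y^j$, $0\le j\le n$, padded with $*$. Every annotator with support $S$ is sequential: on reaching $w$ it stops with probability $g(w)/(1-\sum_{w'}g(w'))$, where the sum is over proper prefixes of $w$. Put $g(w)=c$ for $|w|<n$, where $0<c<(1-\rho)/n$. All nearby annotators with support $S$ have property B.

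Let $\sigma(k)=[\![k=1]\!]-[\![k=2]\!]$ and $f(y)=\sigma(y_n)$. Fix a positive distribution $\tau$ on $\mathcal Y$ whose most probable labels are exactly 1 and 2. Let $y_1,\dots,y_{n-1}$ be independent and uniform, and for small $\varepsilon>0$ put
$$p(y_n=k\mid y_1,\dots,y_{n-1})=\tau(k)+\tfrac\varepsilon2\,\sigma(k)\sum_{v<n}\sigma(y_v).$$
The marginal of $y_n$ is $\tau$, so $(p,f)$ is a tie for the Hamming loss.

For $|w|<n$ put $\Delta_w=P_w-\sum_kP_{wk}$. This operator takes the martingale difference obtained by revealing the label after $w$. The $\Delta_w$ are orthogonal projections in $L^2(p)$ with mutually orthogonal ranges. Moreover, $P_w$ is the sum of $\Delta_{w'}$ over the incomplete prefixes $w'$ that equal or extend $w$. Therefore
$$I_g=\mathrm{Id}-\sum_wc\,(|w|+1)\Delta_w,\qquad\Delta_wh=\frac{\Delta_wf}{1-c(|w|+1)},$$
and the $P_wh$ span the same space as the orthogonal vectors $\Delta_wf$.

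For $|w|\le n-2$, the function $\Delta_wf$ equals $\varepsilon\sigma(y_{|w|+1})$ on $w$. For $|w|=n-1$ it is nonzero because $\sigma$ is non-constant. So the rank equals the number $(K^n-1)/(K-1)$ of incomplete prefixes. Lemma 6 gives case (ii). ■

### 5.2. Ramp losses

The ramp loss is non-convex and already has $K^n$ scores, so the dimension bounds do not exclude it. One could try to repair it by building it on a better discrete loss. Let $(U,\psi,\operatorname{pred})$ be any surrogate with $U$ finite. Its ramp loss at a score vector $s\in\mathbb R^U$ is
$$\max_{u\in U}\big(\psi_a(u)+s_u\big)-\max_{u\in U}s_u,$$
and it predicts $\operatorname{pred}(\hat u)$ for a highest-scoring $\hat u$. This loss is at least $\psi_a(\hat u)$, with equality when $s_{\hat u}$ is far above the other scores, as in Theorem 8 of Antoniuk et al. (2015). So it has the same sets $D(q)$ as the finite surrogate, and the next theorem applies to both.

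**Theorem 7** *Let $|U|=M$ and $m=\lceil\log_K(1152\,\gamma^{-2}\ln(2M))\rceil$. The worst-case Hamming regret of the surrogate over sequential annotators with property B is at least $\gamma(n-m)/24$.*

The proof is in the appendix. For fixed $K$ and $\rho$, every ramp loss with one score per labelling therefore has regret $\Omega(n)$. Regret $o(n)$ requires $\exp(K^{n-o(n)})$ scores.

## 6. Conclusions

Relaxing independent missingness to missingness at random raises the dimension of convex or tame calibrated surrogates for the Hamming loss from linear to exponential. Among convex surrogates of subexponential dimension, those calibrated for the partial loss are asymptotically minimax over sequential annotators with property B. The bounds concern one loss chosen without knowledge of the annotator, and they do not cover procedures that first estimate the annotator. We have not closed the additive $\log_Kn$ gap in Theorem 3, found the exact dimension for $K>2$, or optimized the constant in Theorem 7.

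## Appendix A. Proofs

PROOF OF LEMMA 4: Work in the affine hull of $U$, and write the interior of $U$ as an increasing union of nonempty compact convex sets $C_k$. Let $u_k$ minimize $q\cdot\psi$ on $C_k$. By the sum rule for subdifferentials and the optimality condition (Rockafellar, 1970, Theorems 23.8 and 27.4), there are $\xi_a\in\partial\psi_a(u_k)$ whose mean $\bar\xi=\sum_aq(a)\xi_a$ satisfies $\bar\xi\cdot(u-u_k)\ge0$ on $C_k$. Put
$$L_k=\Big\{q'\in\mathbb R^S:\sum_aq'(a)(\xi_a-\bar\xi)=0\Big\}.$$
This subspace contains $q$ and has codimension at most $d$. For a distribution $q'\in L_k$, the vector $\bar\xi$ is a subgradient of $q'\cdot\psi$ at $u_k$. So $u_k$ also minimizes $q'\cdot\psi$ on $C_k$.

Pass to a subsequence along which $\operatorname{pred}(u_k)=t$ and $\dim L_k$ are constant and $L_k$ converges to a subspace $L$. Then $q\in L$. Let $q'\in L$ be a distribution with support $S$. Projecting onto $L_k$ and normalizing gives, for large $k$, distributions $q_k\in L_k$ with $(1-\eta_k)q'\le q_k\le(1+\eta_k)q'$ and $\eta_k\to0$. Since $\psi\ge0$, every $u\in C_k$ satisfies
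$$(1-\eta_k)\,q'\cdot\psi(u_k)\le q_k\cdot\psi(u_k)\le q_k\cdot\psi(u)\le(1+\eta_k)\,q'\cdot\psi(u).$$
A convex function has the same infimum on $U$ as on its interior. Hence $t\in D(q')$. ■

PROOF OF LEMMA 6:

*Step 1: all nearby distributions on $S$ occur.* Annotators with support $S$ are freely parametrized, near $g$, by their values on the incomplete annotations in $S$. The pairs $(p',g')$ thus have $|S|-1$ parameters, as do the distributions on $S$. Every variation $\delta g$ satisfies $\sum_{a\ni y}\delta g(a)=0$ for all $y$.

Suppose the derivative $\delta g(a)p(a)+g(a)\delta p(a)$ of (1) vanishes for all $a\in S$. Multiply by $\delta p(a)/p(a)$ and sum over $a$. The first term sums to zero, which leaves $\sum_ag(a)\delta p(a)^2/p(a)=0$. The complete annotations give $\delta p=0$, and then $\delta g=0$.

So $(p',g')\mapsto q'$ is a local diffeomorphism. It is polynomial, so its local inverse is semialgebraic. On a small ball $\Omega$ around $q$ in the simplex over $S$, define $\varphi(q')=p'\cdot f$. This function is smooth and semialgebraic, with $\varphi(q)=0$. Its gradient at $q$ is nonzero because $f$ is non-constant. If $\Omega$ is small enough, calibration and the tie property give:

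$(\star)$ *For each $t$, the function $\varphi$ does not take both signs on $\{q'\in\Omega:t\in D(q')\}$.*

*Step 2: the Hessian.* Put $s(a)=\mathbb E_p[h\mid a]$, $\delta p=p'-p$ and $\delta g=g'-g$. Then
$$q'\cdot s=\sum_ag(a)p'(a)s(a)+\sum_a\delta g(a)p(a)s(a)+\sum_a\delta g(a)\delta p(a)s(a).$$
The first sum is $p'\cdot I_gh=\varphi(q')$. The second is $\sum_yp(y)h(y)\sum_{a\ni y}\delta g(a)=0$. From the third, subtract $\sum_y\delta p(y)h(y)\sum_{a\ni y}\delta g(a)=0$. This yields the exact identity
$$\varphi(q')=q'\cdot s+Q(\delta g,\delta p),\qquad Q(\delta g,\delta p)=\sum_{a\in S}\delta g(a)\;\delta p\cdot P_ah.\tag{4}$$

Only incomplete annotations contribute to $Q$, and their values $\delta g(a)$ are free. Each $P_ah$ is orthogonal to $p$. A combination of them that annihilates all zero-sum vectors $\delta p$ is constant, and hence zero. So the bilinear form $Q$ has rank $r$, and in suitable linear coordinates it equals $\sum_{i\le r}x_ix_i'$.

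The first term in (4) is linear in $q'$, and $(\delta g,\delta p)$ are smooth coordinates vanishing at $q$. The Hessian of $\varphi$ at $q$ is therefore positive definite on some $r$-dimensional subspace $W_+$ and negative definite on some $r$-dimensional subspace $W_-$.

*Step 3: convex surrogates.* Take $t$ and $L$ from Lemma 4. By $(\star)$, the point $q$ is a minimum or a maximum of $\varphi$ on $L\cap\Omega$. So the Hessian is semidefinite on the zero-sum vectors of $L$. These form a subspace of codimension at most $d$ in the tangent space of the simplex. That subspace meets $W_+$ or $W_-$ only at zero, so $d\ge r$.

*Step 4: tame surrogates.* We use the fact that the dimension of a definable set does not increase under closure or under definable maps (van den Dries, 1998, Chapter 4). Assume $r\ge1$. Perturb $W_+$ slightly, keeping positive definiteness, so that the derivative of $\varphi$ at $q$ does not vanish on it. Let $\Sigma\subseteq\Omega$ be a small ball around $q$ in $q+W_+$ on which $\varphi$ is strictly convex with nonzero gradient. Then $H=\{q'\in\Sigma:\varphi(q')=0\}$ is semialgebraic of dimension $r-1$.

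Let $\Lambda_t$ be the closure of $\{\psi(u)|_S:\operatorname{pred}(u)=t\}$, and let $\Lambda=\bigcup_t\Lambda_t$. The set $\Lambda$ is the closure of $\psi(U)|_S$, so it is definable of dimension at most $d$. For $\lambda\in\Lambda$ define the convex set
$$C_\lambda=\{q'\in\Sigma:q'\cdot\lambda\le q'\cdot\lambda'\text{ for all }\lambda'\in\Lambda\}.$$
If $\lambda\in\Lambda_t$, then $t\in D(q')$ for all $q'\in C_\lambda$.

Let $\Lambda^+$ be the definable set of $\lambda$ such that $C_\lambda$ meets $H$ and $\varphi\ge0$ on $C_\lambda$. For such $\lambda$, the set $C_\lambda\cap H$ is a single point, since $\varphi$ would be negative at the midpoint of two. This defines a definable map $\Lambda^+\to H$. It remains to show that the map is onto.

Given $q'\in H$, take $q_k\to q'$ in $\Sigma$ with $\varphi(q_k)>0$. The coordinates of $q_k$ are bounded away from zero, and $\Lambda$ is closed and nonnegative. So minimizers $\lambda_k$ of $q_k\cdot\lambda$ on $\Lambda$ exist and are bounded. Along a subsequence they lie in one $\Lambda_t$ and converge to some $\lambda\in\Lambda_t$, and then $q'\in C_\lambda$. Since $t\in D(q_k)$ and $\varphi(q_k)>0$, property $(\star)$ gives $\varphi\ge0$ on $C_\lambda$. So the map is onto, and $r-1\le\dim\Lambda\le d$. ■

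PROOF OF THEOREM 7: Assume $m<n$. Put $N=K^m$ and $\delta=\gamma/48$, so that $\ln(2M)\le2\delta^2N$.

The first $m$ labels form a uniform stratum $w$ and are always recorded. The remaining labels are either all 1 or all 2, and are either all recorded or all omitted. Describe each stratum by the probabilities $(\alpha_1,\alpha_2,\alpha_*)$ of the three possible observations. Any choice with $\alpha_1+\alpha_2\ge\rho$ in every stratum is realized by a sequential annotator with property B. In that model, for $v>m$,
$$\Phi:=\mathbb P(y_v=1)-\mathbb P(y_v=2)$$
is the average over strata of the bias $(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$.

Let colours $1,2,0$ stand for the triples $(1,0,0)$, $(0,1,0)$ and $(\rho/2,\rho/2,1-\rho)$. Each colouring $\chi$ of the strata defines a distribution $q^\chi$ of annotations. Some $u\in U$ minimizes $q^\chi\cdot\psi$ for all $\chi$ in a set $F$ of density at least $1/M$. Put $t=\operatorname{pred}(u)$. By the symmetry between 1 and 2, assume that $t_v\ne1$ for at least half of the parts $v>m$.

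For a uniform colouring, let $J$ be the set of strata of colour 2. Hoeffding's inequality gives
$$\mathbb P\big(|J|>(\tfrac13+\delta)N\big)\le e^{-2\delta^2N}\le\frac1{2M}.$$
So we can fix $J$ with $|J|\le(\frac13+\delta)N$ and $\mathbb P(F\mid J)\ge1/(2M)$. Let $F_J$ be the set of colourings in $F$ with this $J$. For $w\notin J$, let $\mu_w$ be the fraction of them with $\chi_w=1$.

Entropy is subadditive, and a bit of mean $\mu$ has entropy at most $\ln2-2(\mu-\frac12)^2$. Hence $2\sum_{w\notin J}(\mu_w-\frac12)^2\le\ln(2M)$. By Cauchy–Schwarz, $\sum_{w\notin J}|\mu_w-\frac12|\le\delta N$.

Let $\bar q$ be the average of $q^\chi$ over $F_J$. It is realized by a model of the kind above. Also $u$ minimizes $\bar q\cdot\psi$, so $t\in D(\bar q)$. Under $\bar q$, the strata in $J$ have bias $-1$. Every other stratum has bias
$$\frac{\mu_w}{\mu_w+(1-\mu_w)\rho}\ge\mu_w+\gamma\mu_w(1-\mu_w)\ge\frac12+\frac\gamma4-2\Big|\mu_w-\frac12\Big|.$$
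Therefore
$$\Phi\ge\Big(\frac23-\delta\Big)\Big(\frac12+\frac\gamma4\Big)-2\delta-\Big(\frac13+\delta\Big)\ge\frac\gamma6-4\delta=\frac\gamma{12}.$$
Each part $v>m$ with $t_v\ne1$ contributes regret at least $\Phi$, and there are at least $(n-m)/2$ such parts. ■
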